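# On Parallel Gaussian Bandits and an Asymptotically Optimal Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L$ independent copies of the 2-armed Gaussian bandit of Macready and Wolpert, pulled simultaneously, with only the sum of the payoffs observed. Fix the means $\mu_1>\mu_2$, the positive standard deviations $\sigma_1,\sigma_2$, and a nondegenerate prior. We prove that the least expected loss over $m\ge L$ pulls is
$$\frac{\sigma_1^2}{2(\mu_1-\mu_2)}\,L^2\ln\min(m/L,\,L)+O(L^2)$$
as $L\to\infty$, uniformly in $m$. A genetic algorithm attains this value. It uses fitness-proportional selection, gene-pool recombination and bursts of mutation, with a stopping test that is given $m$, the gap $\mu_1-\mu_2$ and the optimal mean payoff. When also $m/L\to\infty$, it is asymptotically optimal among all strategies, leading constant included. This proves a precise form of Holland's claim about the allocation of trials. The same algorithm is asymptotically minimax on a class of monotone fitness functions with epistasis. In the parallel bandit the greedy strategy loses order $L$ on every pull. For $m\ge L^2$, every strategy built from unbiased mutation alone exceeds the least loss by a factor of order at least $L/\ln^3L$.

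## Contents

1. Introduction
2. Parallel Bandits and Optimization
3. Expected loss for any strategy
4. Optimality of a Genetic Algorithm
5. Failure of greedy and asexual strategies
6. Earlier work on bandits and genetic algorithms
7. Discussion and Conclusions

## 1 Introduction

The classical argument for genetic algorithms is an argument about bandits. Holland [1] observed that the alternatives at each position of a string compete for trials as the arms of a bandit do, and that one evaluation of a string is a trial in all of these competitions. He claimed that selection and recombination allocate trials almost optimally in all of them at once.

Macready and Wolpert [2] tested this claim on a single 2-armed bandit whose two Gaussian distributions are known but whose labeling is not. They found an error in Holland's calculation. They also proved that when the variances are equal the greedy strategy, which never explores, is optimal. They then looked for a bandit that is closer to optimization, rewards exploration, and can still be analyzed.

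Here we keep their bandit and their Bayesian criterion, and restore the feature that a single bandit lacks: there are $L$ competitions, and they share one payoff. For large $L$ the conclusion is reversed. The greedy strategy learns almost nothing, and no strategy improves on a suitable genetic algorithm to leading order.

Section 2 describes the problem informally and explains why selection should be expected to reach the best constant.

Section 3 proves a lower bound on the loss of every strategy. The usual method for such bounds compares the true bandit with one that has a better optimum, and it is unavailable when the optimal payoff is known. We compare instead with bandits that are known to be false.

Section 4 defines the genetic algorithm and proves a matching upper bound. That bound allows any fixed number of alleles, unknown effects, and interactions of any order, subject to a monotonicity condition and a diminishing-returns condition.

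Section 5 treats the greedy strategy and strategies without recombination. Section 6 compares our formula with Holland's and reviews later work, and Section 7 lists limitations and open problems.

The main result is Theorem 4, at the end of Section 4. It can be read with only Definitions 1, 2 and 4 in hand. Sections 3.2–3.4, 4 and 5 contain separate arguments and can be checked in any order.

## 2 Parallel Bandits and Optimization

Imagine a row of $L$ slot machines, each with arms $\alpha$ and $\beta$. On every machine one arm pays a Gaussian amount with parameters $(\mu_1,\sigma_1)$ and the other pays one with parameters $(\mu_2,\sigma_2)$. We do not know which is which. A pull selects one arm on each machine, and we are told only the total. This is the optimization of a noisy fitness function on binary strings. The machines are the *loci* and the arms are the *alleles*.

With one machine, either arm tells us about the labeling. With many machines, repeating a string tells us how many of its alleles are wrong but not which ones. To locate them we must change alleles that are probably right, and pay for doing so.

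Two rules of Haldane [3] suggest what selection pays. The following calculation is heuristic and is not used in the proofs. Let $\Delta=\mu_1-\mu_2$, let $V$ be the variance of the payoff, and give a string with payoff $y$ the fitness $1+\eta(y-\bar y)$.

- A rare inferior allele loses a fraction $\eta\Delta$ of its copies in each generation. Each mutant copy therefore causes a total loss of $1/\eta$.
- A rare superior allele has advantage $\eta\Delta$ and offspring variance $\eta^2V$. Each mutant copy therefore survives with probability $2\Delta/(\eta V)$.

Thus a loss of $V/2\Delta$ at a locus divides the chance of overlooking a better allele by $e$, whatever the value of $\eta$. We shall prove that an actual algorithm achieves this rate of exchange and that no strategy has a better one.

## 3 Expected loss for any strategy

### 3.1 Notational preliminaries

A string $x$ has $L$ loci with $k\ge2$ possible alleles at each. Pulling $x$ gives a fresh random payoff with mean $f(x)$. There is a unique best string $x^*$, and we put $f^*=f(x^*)$. An allele is *right* if it agrees with $x^*$, and $d(x)$ is the number of wrong alleles in $x$.

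A strategy chooses its $t$th string $x^t$ from the earlier strings and payoffs, possibly at random. Its expected loss is
$$R_m=E\sum_{t=1}^m\big(f^*-f(x^t)\big).$$
When there is a prior, the expectation includes it. We assume throughout that $m\ge L$, and write
$$\ell=\ln\min(m/L,\,L).$$

**Definition 1** The *parallel Gaussian bandit* has $k=2$ and parameters $\Delta=\mu_1-\mu_2>0$, $\sigma_1,\sigma_2>0$ and $0<\mathcal P<1$. Independently at each locus, $\alpha$ is the right allele with probability $\mathcal P$. The payoff of $x$ has distribution $F_{d(x)}$, where $F_d$ is Gaussian with mean $L\mu_1-\Delta d$ and variance
$$v_d=(L-d)\sigma_1^2+d\sigma_2^2 .$$

For the larger class, let $g_i(x)$ be the increase in $f$ when the allele of $x$ at locus $i$ is replaced by the right one.

**Definition 2** Fix $k$, $\sigma>0$ and $0<\Delta\le K$. A bandit belongs to the *monotone class* $\mathcal M$ if the following hold for every $x$.

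1. $\Delta\le g_i(x)\le K$ whenever $x_i$ is wrong.
2. $f^*-f(x)\le\sum_i g_i(x)$.
3. The payoff $y$ of $x$ satisfies $\ln Ee^{t(y-f(x))}\le\frac12t^2\big(\sigma^2L+Kd(x)\big)$ for all real $t$.

Condition 1 gives $\Delta d(x)\le f^*-f(x)\le Kd(x)$. Condition 2 expresses diminishing returns. It holds for all additive functions, and also, for example, for concave functions of the number of right alleles. Every realization of the parallel Gaussian bandit is in $\mathcal M$, with $\sigma=\sigma_1$ and $K=\max(\Delta,\sigma_2^2)$.

The parameters in these definitions are fixed, and $L$ is always sufficiently large in terms of them. The positive constants $C,c$ and those implied by $O(\cdot)$ depend only on these parameters. In particular they do not depend on $m$.

### 3.2 A general inequality

Suppose each locus independently receives a *type* $\theta_i$ from a finite set $\Theta$, according to a positive prior $\pi$. The type of a locus determines its right allele. The vector $\theta$ determines Gaussian payoff distributions $P_\theta(\cdot|x)$, with $f^*-f(x)\ge\Delta d(x)$.

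**Definition 3** A *decoy* consists of a set $\Theta_0\subseteq\Theta$, an injective map $\phi:\Theta_0\to\Theta$ that always changes the right allele, and any family of nondegenerate Gaussian distributions $Q_\theta(\cdot|x)$. Put
$$\epsilon=1-\pi(\Theta_0),\qquad \rho=\max_{\tau\in\Theta_0}\frac{\pi(\tau)}{\pi(\phi(\tau))},\qquad \gamma=\frac{e^{-1-\epsilon\ell}}{1+\rho}.$$
For $\theta_i\in\Theta_0$, let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by $\phi(\theta_i)$. With KL denoting relative entropy, put
$$I_t=\frac1L\,E\sum_{s\le t}\ \sum_{i:\,\theta_i\in\Theta_0}\mathrm{KL}\big(P_\theta(\cdot|x^s)\,\big\|\,Q_{\theta^{(i)}}(\cdot|x^s)\big).$$

The family $Q$ need not describe bandits that the prior allows. We use only the fact that a strategy can be run on it.

**Lemma 1** *For every strategy, every decoy and every $t\ge0$,*
$$\frac1L\,E\,d(x^{t+1})\ge\gamma e^{-I_t}-e^{-\ell}.$$

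Proof: For $\theta_i\in\Theta_0$, let $\Lambda_i$ be the likelihood ratio of $Q_{\theta^{(i)}}$ to $P_\theta$ for the first $t$ payoffs. For the other loci let $\Lambda_i=1$. Then $E\Lambda_i=1$ and $\frac1L\sum_iE\ln\Lambda_i=-I_t$.

Put $D=d(x^{t+1})$, and let $S$ be the set of loci with type in $\Theta_0$ at which $x^{t+1}$ is right. If $i\in S$, then under $\theta^{(i)}$ the same string is wrong at $i$ and has $D+1$ wrong alleles. For each $i$ the map $\theta\mapsto\theta^{(i)}$ is injective and lowers the prior probability by at most a factor $\rho$. Hence
$$E\sum_{i\in S}\frac{\Lambda_i}{D+1}\le\rho\sum_iE_Q\left[\frac{\mathbf 1\{x_i^{t+1}\text{ is wrong}\}}{D}\right]\le\rho.\tag{1}$$
Here $E_Q$ draws the types from the prior and the payoffs from $Q$, and $0/0=0$.

Let $\omega=(D/L+e^{-\ell})^{-1}$. Put $\omega_i=\omega$ for $i\in S$ and $\omega_i=1$ otherwise. Since $e^{-\ell}\ge1/L$, we have $\omega\le L/(D+1)$. So (1) gives $\frac1L\sum_iE\,\omega_i\Lambda_i\le1+\rho$, and by Jensen's inequality
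$$E\Big[\frac{|S|}{L}\ln\omega\Big]-I_t\le\ln(1+\rho).\tag{2}$$

A locus outside $S$ is either wrong or has its type outside $\Theta_0$. Moreover $\omega\le e^\ell$, and $\omega\le L/D$ gives $(D/L)\ln^+\omega\le1$. The expectation in (2) is therefore at least $E\ln\omega-1-\epsilon\ell$. A second use of Jensen's inequality gives $E\ln\omega\ge-\ln(ED/L+e^{-\ell})$. Rearranging completes the proof. ∎

**Lemma 2** *Suppose that for every $t<m$ there is a decoy, with the same value of $\gamma$, for which $I_t\le\nu R_t/L^2$. Then*
$$\nu R_m/L^2\ge\ell+\ln\Big(\frac\gamma2\min(1,\nu\Delta)\Big).$$

Proof: The sequence $u_t=\exp(\nu R_t/L^2)$ is nondecreasing. If $u_m\ge\gamma e^\ell/2$ we are done. Otherwise Lemma 1 gives $R_{t+1}-R_t\ge\Delta L\gamma/(2u_t)$ for every $t<m$, so
$$u_{t+1}-u_t\ge u_t\,\nu(R_{t+1}-R_t)/L^2\ge\nu\Delta\gamma/(2L).$$
Sum over $t$ and use $m/L\ge e^\ell$. ∎

### 3.3 The $k=2$ case

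In the parallel Gaussian bandit the type of a locus is its right allele. Take $\Theta_0=\Theta$ and let $\phi$ exchange the two types. Then $\epsilon=0$ and $\gamma$ is a positive constant. Extend $F_d$ to real $d\in[-2,L+2]$, and take
$$Q_\theta(\cdot|x)=F_{\psi(d(x))},\qquad\psi(d)=\frac{(d-1)L}{L-2}.$$
In this decoy a string with one wrong allele looks perfect.

Let $d=d(x)$ under $\theta$. Then $Q_{\theta^{(i)}}(\cdot|x)=F_{d+z_i}$, where
$$z_i=\frac{2d}{L-2}\ \text{ at the $L-d$ right loci},\qquad z_i=-\frac{2(L-d)}{L-2}\ \text{ at the $d$ wrong loci}.$$
The average of $z_i^2$ over the loci is $4d(L-d)/(L-2)^2$.

All the variances are of order $L$, so for $|z|\le3$,
$$\mathrm{KL}(F_d\|F_{d+z})=\frac{\Delta^2z^2}{2v_{d+z}}+\frac12\Big(\frac{v_d}{v_{d+z}}-1-\ln\frac{v_d}{v_{d+z}}\Big)\le\frac{\Delta^2z^2}{2v_d}\Big(1+\frac CL\Big).$$
Since $v_d\ge(L-d)\sigma_1^2$, the average relative entropy over the loci is at most $2\Delta^2d\,(1+C/L)/(\sigma_1^2L^2)$. The loss on this pull is $\Delta d$. So Lemma 2 applies with $\nu=(2\Delta/\sigma_1^2)(1+C/L)$. As $\ell\le\ln L$, we obtain the following.

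**Theorem 1** *In the parallel Gaussian bandit, for large $L$ and all $m\ge L$, every strategy has*
$$R_m\ge\frac{\sigma_1^2}{2\Delta}L^2\ell-CL^2.$$

### 3.4 Arbitrary $k$

Now label both alleles and types $0,\dots,k-1$. Let the payoff be Gaussian with variance $\sigma^2L$, and let $f$ be a sum of contributions from the loci:

- At a locus of type $0$, allele $0$ contributes $0$ and every other allele contributes $-\Delta$.
- At a locus of type $j\ge1$, allele $j$ contributes $0$, allele $0$ contributes $-\Delta$, and the others contribute $-2\Delta$.

All these bandits have $f^*=0$, and they lie in $\mathcal M$ if $K\ge2\Delta$. Give type $0$ probability $1-\epsilon$, where $\epsilon=1/(\ell+2)$, and divide the rest equally.

For each $j\ge1$ form a decoy with $\Theta_0=\{0\}$ and $\phi(0)=j$, and let $Q_\theta$ be $P_\theta$ shifted upward by $\Delta$. These decoys have a common $\gamma\ge e^{-2}/(k(\ell+2))$. The means of $P_\theta(\cdot|x)$ and $Q_{\theta^{(i)}}(\cdot|x)$ agree unless $x_i=j$. In that case they differ by $2\Delta$, and the relative entropy is $2\Delta^2/(\sigma^2L)$.

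The sum of $I_t$ over the $k-1$ decoys is therefore at most $2\Delta R_t/(\sigma^2L^2)$. For each $t$, one of them meets the hypothesis of Lemma 2 with $\nu=2\Delta/((k-1)\sigma^2)$. A worst case is at least an average, and we have the next result.

**Theorem 2** *Let $K\ge2\Delta$, let $L$ be large and let $m\ge L$. For every strategy there is a bandit in $\mathcal M$ with $f^*=0$ on which*
$$R_m\ge\frac{(k-1)\sigma^2}{2\Delta}L^2\big(\ell-\ln(\ell+2)-C\big).$$

## 4 Optimality of a Genetic Algorithm

In this section we fix any bandit in $\mathcal M$ and write $\kappa=2\Delta/\sigma^2$.

### 4.1 The algorithm

The ingredients are gene-pool recombination [4], stochastic universal sampling [5] applied to alleles, and restarts by mutation of a single string [6].

**Definition 4** Put $M=\lceil L^{2/5}\rceil$, $\eta=M/L$ and $\zeta=\frac12\Delta Le^{-\ell}$. The algorithm $\mathcal A$ keeps an *incumbent* string, which is initially arbitrary. It performs *rounds*, one after another, and halts after $m$ pulls. A round consists of *epochs* $r=1,\dots,\lceil\ln^2L\rceil$, each followed by a *test*. Epoch $r$ uses
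$$h=h_r=r+k,\qquad N=h^4M,\qquad G=\lceil h^8/\eta\rceil,$$
and has three steps.

1. *Mutation.* At each locus form a pool of $N$ alleles. It holds $M$ copies of each allele that the incumbent does not carry. The rest are copies of the incumbent's allele.
2. *Evolution.* Repeat the following for $G$ generations.
   - Independently at each locus, deal the pool in uniformly random order to $N$ strings.
   - Pull each string once. If the payoffs are $y_1,\dots,y_N$ with average $\bar y$, give string $s$ the fitness $W_s=1+\eta(y_s-\bar y)$.
   - Give each allele a number of copies equal to the total fitness of the strings that carry it. Round these numbers up or down at random, without bias, keeping each pool at size $N$. If some $W_s$ is negative, leave the pools unchanged instead.
3. *Replacement.* The new incumbent carries a most common allele from each pool.

A test pulls the incumbent repeatedly until the sum of $f^*-\zeta-y$ over the payoffs $y$ of that test exceeds $L$. A test may never end.

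The rounding can be done by laying the unrounded numbers end to end and counting the points of a uniformly shifted integer grid in each interval. Only the test uses $f^*$, $\Delta$ and $m$. The algorithm never uses $\sigma$, $K$ or a prior.

Since $h=O(\ln^2L)$, we have $N,G\le L$ and $G/M^2=O(h^8L^{-1/5})$.

### 4.2 One generation

Fix the pools, and let $x^1,\dots,x^N$ now denote the strings of this generation. Let $q_i$ be the fraction of wrong alleles in pool $i$, and let $\bar q$ be the average of the $q_i$. Define
$$A_i=h^4(1-q_i),\qquad\delta_i=E\,g_i(x^s).$$
Thus $MA_i$ is the number of right alleles in pool $i$, and $\Delta q_i\le\delta_i\le Kq_i$. By condition 2, the expected loss in the generation is at most $N\sum_i\delta_i$.

Write $E_i$ for expectation conditional on the deal at locus $i$. We first bound the noise against which that locus is selected.

**Lemma 3** *There is a constant $C_1$ such that, for any numbers $|t_s|\le1$ determined by the deal at locus $i$,*
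$$\ln E_i\exp\sum_st_s(y_s-E_iy_s)\le\tfrac12\sigma^2L\big(1+C_1(\bar q+1/L)\big)\sum_st_s^2 .$$

Proof: Put $\Phi_s(x)=t_sf(x)+\frac12Kt_s^2d(x)$ and $\Phi=\sum_s\Phi_s(x^s)$. Given the strings the payoffs are independent, so condition 3 gives
$$E_i\exp\sum_st_sy_s\le\exp\Big(\tfrac12\sigma^2L\sum_st_s^2\Big)\,E_ie^{\Phi}.$$
Also $E_i\Phi\le\sum_st_sE_iy_s+\frac12K(1+L\bar q)\sum_st_s^2$. It remains to bound $E_ie^{\Phi-E_i\Phi}$.

Reveal the other deals one at a time. They are independent, and correcting one allele changes $\Phi_s$ by at most $2K|t_s|$. Revealing locus $j$ therefore changes the conditional expectation of $\Phi$ by $\sum_aY_a$, where $a$ runs over the $k-1$ wrong alleles and
$$Y_a=\sum_{s\in B_a}(c_{sa}-\bar c_a).$$
Here $B_a$ is the set of strings dealt allele $a$. The number $c_{sa}$ is the conditional mean effect on $\Phi_s$ of carrying $a$ in place of the right allele, and $\bar c_a$ is its average over $s$. The $c_{sa}$ are determined by the earlier deals, and $|c_{sa}|\le2K|t_s|$.

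For positive $z_s$ and a uniformly random set $B$ of given size, Maclaurin's inequality says that $E\prod_{s\in B}z_s\le(\frac1N\sum_sz_s)^{|B|}$. Take $z_s=\exp((k-1)(c_{sa}-\bar c_a))$. The exponents are bounded and sum to zero, so $\frac1N\sum_sz_s\le1+\frac CN\sum_st_s^2$. Conditionally on the earlier deals, Hölder's inequality now gives
$$E\,e^{\sum_aY_a}\le\prod_a\big(Ee^{(k-1)Y_a}\big)^{1/(k-1)}\le\exp\Big(Cq_j\sum_st_s^2\Big).$$
Multiplying these bounds over $j$ completes the proof. ∎

Call $\lambda$ *admissible* for the current pools if $0\le\lambda\le\kappa/(1+C_1(\bar q+1/L))$. The constant $\lambda_0=\kappa/(1+2C_1)$ is always admissible.

**Lemma 4** *Let $A_i'$ be the value of $A_i$ after one generation. For admissible $\lambda$,*
$$E(A_i'-A_i)\ge\frac NL(1-q_i)\delta_i-L^{-5},\qquad Ee^{-\lambda(A_i'-A_i)}\le e^{C/M^2}.$$

Proof: Let $\xi_s$ indicate that string $s$ is right at locus $i$. Its average is $\bar\xi=1-q_i$. Before rounding, selection changes $A_i$ by
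$$Z=\frac1M\sum_s(W_s-1)\xi_s=\frac1L\sum_s(\xi_s-\bar\xi)y_s .$$
The mean $E_iy_s$ depends only on the allele of string $s$ at locus $i$. For the right allele it exceeds the average of these means by $\delta_i$. Hence
$$E_iZ=\frac NL(1-q_i)\delta_i\ge\frac{\Delta N}{L}q_i(1-q_i).$$
Apply Lemma 3 with $t_s=-\lambda(\xi_s-\bar\xi)/L$. Since $\sum_s(\xi_s-\bar\xi)^2=Nq_i(1-q_i)$,
$$\ln E_ie^{-\lambda Z}\le\frac{\lambda Nq_i(1-q_i)}{L}\Big(-\Delta+\tfrac12\lambda\sigma^2\big(1+C_1(\bar q+1/L)\big)\Big)\le0 .$$

Next consider negative fitnesses. Lemma 3 with a single nonzero $t_s=\pm L^{-1/2}$ gives
$$P\big(|y_s-E_iy_s|>L^{0.55}\big)\le Ce^{-L^{0.05}},\qquad E(y_s-E_iy_s)^2\le CL.$$
The means $E_iy_s$ differ by at most $K$, and $\eta\le2L^{-0.6}$. So a negative fitness occurs with probability at most $L^{-20}$. Also $EZ^2\le CL$. By the Cauchy–Schwarz inequality, replacing $Z$ by zero on that event changes its mean by less than $L^{-5}$. It raises the exponential moment by at most $L^{-20}$.

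Finally, the rounding error in $A_i'$ has conditional mean zero and lies in an interval of length $1/M$. By Hoeffding's lemma [7] it multiplies the exponential moment by at most $e^{\lambda^2/(8M^2)}$. ∎

### 4.3 One epoch

Lemma 4 has two consequences for a whole epoch. Summing its first inequality and using $A_i\le h^4$ gives
$$\frac NL\,E\sum_{\text{generations}}(1-q_i)\delta_i\le h^4-A_i^{\rm start}+L^{-4}.\tag{3}$$

Its second inequality makes $\exp(-\lambda A_i-Cn/M^2)$ a supermartingale in the generation number $n$, when stopped as soon as $\lambda$ is inadmissible. We have $e^{CG/M^2}\le1+h^{-2}$. So, starting from any generation, the maximal inequality gives
$$P(A_i\text{ falls by at least }z\text{ while }\lambda\text{ is admissible})\le(1+h^{-2})e^{-\lambda z}.\tag{4}$$

**Lemma 5** *Let $w$ and $w'$ be the fractions of wrong alleles in the incumbent before and after an epoch. Given the old incumbent, the expected loss in the epoch is at most*
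$$L^2\big(k-1+Ch^{-2}+Ch^{12}w\big).$$
*Moreover $Ew'\le\chi w+Ce^{-\lambda_0h^2}$, where for a constant $C_2$,*
$$\chi=(1+C_2h^{-2})\times\begin{cases}e^{-\kappa}&\text{if }w\le h^{-2},\\ e^{-\lambda_0}&\text{otherwise.}\end{cases}$$

Proof: *Loci at which the incumbent is right.* Here $A_i$ starts at $h^4-(k-1)$. Let $\hat q_i$ be the largest value of $q_i$ in the epoch. By (4), $P(\hat q_i\ge u)\le Ce^{-\lambda_0h^4u}$ for all $u\ge 0$. Thus
$$P(\hat q_i>h^{-2})\le Ce^{-\lambda_0h^2},\qquad E\hat q_i\le Ch^{-4}.\tag{5}$$
The first estimate also bounds the probability that the locus becomes wrong, because $h^{-2}<1/2$.

In every generation $\delta_i\le(1+2h^{-2})(1-q_i)\delta_i+K\mathbf 1\{q_i>h^{-2}\}$. Combining this with (3), (5) and $NG\le2h^{12}L$ gives
$$N\,E\sum_{\text{generations}}\delta_i\le L\,(k-1+Ch^{-2}).$$

*Loci at which the incumbent is wrong.* For each of these $wL$ loci the same sum is at most $KNG\le2Kh^{12}L$. This completes the bound on the loss.

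Here $A_i$ starts at $1$. The locus is corrected unless one of three events occurs.

- $A_i$ stays in the interval $(h^{-2},\frac34h^4)$ throughout. Then $(1-q_i)\delta_i\ge\Delta/(4h^6)$ in every generation. Since $NG/L\ge h^{12}$, inequality (3) bounds the probability by $4/(\Delta h^2)$.
- $A_i$ reaches $\frac34h^4$ and later falls to $\frac12h^4$ or below. By (4) the probability is at most $2e^{-\lambda_0h^4/4}$.
- $A_i$ falls to $h^{-2}$ or below. By (4) the probability is at most $(1+Ch^{-2})e^{-\lambda_0}$.

When $w\le h^{-2}$ the last bound improves. Throughout the epoch $\bar q\le w+\frac1L\sum_j\hat q_j$, where the sum is over the loci that started right. By (5) and Markov's inequality, $\bar q$ stays at most $2h^{-2}$ except with probability $Ch^{-2}$. While it does, $\lambda=\kappa/(1+3C_1h^{-2})$ is admissible. So by (4) the third event has probability at most $(1+Ch^{-2})e^{-\kappa}$.

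Adding the three probabilities and summing over the loci completes the proof. ∎

### 4.4 Evaluating the total loss

Losses are nonnegative, so in bounding them we may let the algorithm run past pull $m$. Consider one round, started from any incumbent. Tests do not alter the incumbent. We may therefore generate all $\lceil\ln^2L\rceil$ epochs first, whether or not they will be reached, and then run the tests independently given the incumbents. Let $w_r$ and $\chi_r$ be the values of $w$ and $\chi$ in epoch $r$.

**The decay of errors.** Iterating Lemma 5 with the weaker factor gives
$$Ew_r\le Ce^{-\lambda_0r}.\tag{6}$$
Let $J$ be the number of epochs with $w_r>h_r^{-2}$. By (6) and Markov's inequality, $EJ\le C$.

Put $\Pi_r=\chi_1\cdots\chi_{r-1}$. Since $\sum h_r^{-2}$ converges,
$$e^{-\kappa r}\le\Pi_{r+1}\le Ce^{-\kappa r+\kappa J}.$$
By Lemma 5 and the left inequality,
$$X_r=\frac{w_r}{\Pi_r}+C\sum_{j=r}^{\infty}e^{\kappa j-\lambda_0(j+k)^2}$$
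is a nonnegative supermartingale, and $X_1$ is bounded by a constant. The maximal inequality gives $E\ln^+\max_rX_r\le C$. Hence there is a random variable $U\ge0$, determined by the incumbents, such that
$$w_{r+1}\le e^{U-\kappa r}\ \text{ for all }r,\qquad EU\le C.\tag{7}$$

**The tests.** Let $u$ be the amount by which the incumbent's mean payoff falls short of $f^*$. Each term of the test sum has mean $u-\zeta$. By condition 3, its centered log moment generating function is at most $t^2V/2$, where $V=(\sigma^2+K)L$. Put $t_0=\Delta/(2V)$, and note that $\zeta\ge\Delta/2$. We need three facts.

- Tests with $u<2\zeta$ lose at most $\Delta L^2$ in total during the first $m$ pulls. Indeed, if $m\le L^2$ then $2\zeta m=\Delta L^2$. If $m>L^2$ then $2\zeta=\Delta$, which forces $u=0$.
- A test with $u\ge2\zeta$ has expected loss at most $CL$. By the Chernoff bound with parameter $t_0$, it lasts more than $n$ pulls with probability at most $\exp(t_0L-nt_0u/4)$. Its expected length is thus at most $C(1+L/u)$, and $u\le KL$.
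- A test with $u\le\zeta/2$ never ends with probability at least $1-e^{-t_0L}$, which is a positive constant. For such a test the exponential of $t_0$ times the running sum is a supermartingale.

**The number of epochs.** Let $T$ be the number of epochs reached in the round. Test $r$ has $u\le KLw_{r+1}$. By (7), it has $u\le\zeta/2$ whenever
$$\kappa r\ge\ell+U+\ln(4K/\Delta).$$
The third fact then gives
$$ET\le\ell/\kappa+C.\tag{8}$$

Whether epoch $r$ is reached is decided before it begins. So Lemma 5 and (6) bound the expected loss in the epochs of the round by $(k-1)L^2\,ET+CL^2$. Tests with $u\ge2\zeta$ add only $O(L\ln^2L)$. Together these come to at most
$$(k-1)L^2\ell/\kappa+CL^2.\tag{9}$$

A further round begins only if $T=\lceil\ln^2L\rceil$. By (8) this has probability at most $C(\ell+1)/\ln^2L$, whatever the initial incumbent. The expected number of rounds is therefore $1+O((\ell+1)/\ln^2L)$. Multiplying (9) by this number adds only $O(L^2)$, because $\ell\le\ln L$. The first fact accounts for the remaining tests. This proves the upper bound.

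**Theorem 3** *For large $L$, all $m\ge L$ and every bandit in $\mathcal M$, the algorithm $\mathcal A$ has*
$$R_m\le\frac{(k-1)\sigma^2}{2\Delta}L^2\ell+CL^2 .$$

Comparison with Theorems 1 and 2 yields the main result.

**Theorem 4** *Keep the parameters of Definitions 1 and 2 fixed, and let $L\to\infty$.*

*(a) In the parallel Gaussian bandit, the infimum of the expected loss over all strategies and the expected loss of $\mathcal A$ both equal*
$$\frac{\sigma_1^2}{2(\mu_1-\mu_2)}\,L^2\ln\min(m/L,\,L)+O(L^2),$$
*uniformly in $m\ge L$. If $m/L\to\infty$, their ratio tends to 1.*

*(b) Suppose $K\ge2\Delta$ and $m/L\to\infty$. The minimax loss over $\mathcal M$, for strategies that are told $f^*$ and the parameters, and the worst-case loss of $\mathcal A$ both equal*
$$(1+o(1))\,\frac{(k-1)\sigma^2}{2\Delta}\,L^2\ln\min(m/L,\,L).$$

## 5 Failure of greedy and asexual strategies

We return to the parallel Gaussian bandit and ask whether something simpler would have done as well.

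### 5.1 The greedy strategy

The greedy strategy maximizes the posterior mean of the next payoff. At each locus it therefore picks the allele more likely to be right.

Call a string *constant* if it is all $\alpha$ or all $\beta$. If $\mathcal P\ne1/2$ the first string is constant. If $\mathcal P=1/2$ we can make it so by relabeling the arms, which preserves the prior.

Let $B$ be the number of loci at which $\alpha$ is right. If all strings so far have been constant, the likelihood depends on $x^*$ only through $B$. Every locus then has the same posterior probability $E(B|\text{data})/L$ that $\alpha$ is right.

This probability equals $1/2$ only when the latest payoff is a zero of a nontrivial linear combination of Gaussian densities with distinct means. Such a combination is analytic and not identically zero, so a tie has probability zero. The next string is again constant.

By induction every pull loses at least $\Delta\min(B,L-B)$. Since $E|B-L\mathcal P|\le\sqrt L/2$, we arrive at the following.

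**Theorem 5** *In the parallel Gaussian bandit the greedy strategy has*
$$R_m\ge m\Delta\big(L\min(\mathcal P,1-\mathcal P)-\sqrt L/2\big).$$

### 5.2 Strategies without recombination

The greedy strategy fails because it never breaks the symmetry between the loci. Random mutation does break it, so a different argument is needed.

**Definition 5** An *asexual* strategy obtains each string in one of two ways. It either draws the string uniformly, or takes an earlier string as parent and switches the alleles at a uniformly random set of $r\ge0$ loci. The method, the index of the parent and the number $r$ may be random, and may depend on all earlier payoffs and choices. They may not otherwise depend on the strings.

This is the unary unbiased model of Lehre and Witt [8]. It allows any population size, any selection rule, repeated evaluation and unlimited memory.

Put $o(x)=L-2d(x)$ and $\Psi(x)=\max(|o(x)|,L/4)$. Switching $r>L/2$ random loci is the same as switching $L-r$ and then complementing the string. Complementation commutes with switching and preserves $\Psi$. We therefore assign each mutation the *size* $\min(r,L-r)$ and a random set of that size.

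**Blind mutation.** Apply independent mutations of fixed sizes $r_j$ to a string $x$, with total size $0<r\le3L/4$, and ignore complementations. Step $j$ multiplies $o$ by $1-2r_j/L\in[0,1]$ and adds a centered error. The error comes from sampling $r_j$ values in $\{\pm2\}$ without replacement. By Hoeffding's bound [7], its conditional moment generating function is at most $e^{2t^2r_j}$.

The product of the multipliers is at most $e^{-2r/L}\le1-r/L$. The final $|o|$ is thus at most $\Psi(x)-r/4$ plus the absolute value of an error with moment generating function at most $e^{2t^2r}$. Hence
$$P\big(\Psi(\text{final string})>\Psi(x)\big)\le2e^{-r/128}.\tag{10}$$

**Selection over a short time.** Let $n=\lceil3000\ln L\rceil$. For $|d-d'|\le n$, the ratio of the densities of $F_d$ and $F_{d'}$ has second moment under $F_{d'}$ equal to
$$\frac{v_{d'}}{\sqrt{v_{d'}^2-(v_d-v_{d'})^2}}\exp\frac{\Delta^2(d-d')^2}{2v_{d'}-v_d}\le e^{C_3n^2/L}.\tag{11}$$
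Put $T_0=\lfloor L/(256C_3n)\rfloor$.

A *segment* is a line of descent from pull $s$ to pull $t$ whose total size reaches $n$ at its last mutation and not before. Call it *fast* if $t-s\le T_0$. Fix $s<t\le s+T_0$, and let $\mathcal E$ be the event that $s$ and $t$ are the ends of a segment with $\Psi(x^t)>\Psi(x^s)$.

Call a mutation *near* if it creates a descendant of pull $s$ at total size less than $n$ from it. Consider a modified experiment, in which the payoff of each descendant of pull $s$ is generated after undoing the random sets of the near mutations in its ancestry. This changes its number of wrong alleles by less than $n$.

In the modified experiment the near sets affect no payoff, and hence no choice. The set that creates $x^t$ is drawn after all choices up to time $t$. Conditionally on $x^s$ and on those choices, the sets along the segment are therefore independent and uniform. By (10), $\mathcal E$ has probability at most $2e^{-n/128}$ in that experiment.

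By (11), the likelihood ratio of the true experiment to the modified one, up to the creation of $x^t$, has second moment at most $e^{C_3n^2T_0/L}\le e^{n/256}$. The Cauchy–Schwarz inequality gives, in the true experiment,
$$P(\mathcal E)\le\sqrt2\,e^{-n/512}\le L^{-5}.$$

**Whole lines of descent.** Let $m_0=\min(m,\lfloor LT_0/(32n)\rfloor)$, which is at most $L^2$. By union bounds, the following all hold during the first $m_0$ pulls with probability at least $1/2$.

- No fast segment increases $\Psi$.
- No single mutation of size at least $n$ increases $\Psi$. This uses (10).
- Every uniformly drawn string has $\Psi=L/4$. Each fails to do so with probability at most $2e^{-L/32}$.

Cut the ancestry of any one of these strings into consecutive segments and a remainder of total size less than $n$. The segments occupy disjoint time intervals, so at most $m_0/T_0$ are not fast. Each of those increases $\Psi$ by at most $4n$, and the remainder increases it by at most $2n$. Thus
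$$\Psi\le L/4+4nm_0/T_0+2n\le L/2 .$$
All of the first $m_0$ strings then have at least $L/4$ wrong alleles, which establishes our last result.

**Theorem 6** *In the parallel Gaussian bandit with $L$ large, every asexual strategy has*
$$R_m\ge cL\min\big(m,\ L^2/\ln^2L\big).$$
*For $m\ge L^2$ this exceeds the loss of $\mathcal A$ by a factor of order at least $L/\ln^3L$.*

## 6 Earlier work on bandits and genetic algorithms

Holland's prescription for the number of trials of the inferior arm, as quoted in [2], is
$$n^*=b^2\ln\frac{m^2}{16\pi b^4\ln m}\sim2b^2\ln(m/b^2),$$
where $b$ is the standard deviation of the better arm divided by the gap. In the parallel bandit the corresponding quantity is $b=\sqrt L\sigma_1/\Delta$. Dividing Theorem 4(a) by $\Delta L$ gives the optimal number of inferior trials per locus,
$$\tfrac12b^2\ln\min(m/b^2,\,L)+O(b^2).$$
So Holland's formula has the right form until $m$ is of order $L^2$. Its constant is four times too large, and it misses the saturation beyond that point.

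Macready and Wolpert objected that the formula does not involve $\sigma_2$. Their objection stands for one bandit. With many bandits, however, the leading term really is independent of $\sigma_2$, because an efficient strategy spends most of its time on strings whose alleles are nearly all right.

For $L=1$, optimality of the greedy strategy goes back to Feldman [9]. That knowledge of the optimal mean and the gap permits bounded loss is shown in [10]. Garivier, Kaufmann and Lattimore [11] found the optimal loss $(\ln m)/(2\Delta)$ for two unit-variance arms whose gap is known and whose means are not. Theorem 4 says that each locus pays the corresponding price even though the means are known, with the effective horizon capped by the number of loci.

The change of measure in Lemma 1 descends from Lai and Robbins [12]. Counting over neighboring inputs produces a similar logarithm for noisy decision trees [13]. Exact Bayes regret in high dimension has recently been obtained for a different model, with a Gaussian prior, random candidate arms and a horizon proportional to the dimension [14].

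Much is known about the time that recombining algorithms need on noisy additive functions. Baum, Boneh and Garrett [15] proved near-optimality and noise tolerance for a culling algorithm. Friedrich, Kötzing, Krejca and Sutton [16] proved that the compact genetic algorithm tolerates any polynomial noise variance, whereas one particular mutation-only algorithm does not. For variance of order $L$, the optimum can be found in $O(L\ln^2L)$ evaluations by a genetic algorithm [17] and in $O(L\ln L)$ by voting [18].

The order $L^2\ln L$ of our upper bound is therefore to be expected. To our knowledge, the lower bound against all strategies, its exact constant, and the attainment of that constant by a genetic algorithm are new. So is the bound of Theorem 6 for all unbiased mutation-only strategies.

Section 4 draws on ideas from population genetics. Inequality (3) is a form of Haldane's load principle [3]. Inequality (4) is a form of the Haldane–Kimura fixation formula [3, 19], which appears in genetic algorithms as the gambler's ruin model [20]. Condition 2 of Definition 2 is the kind of epistasis that Kimura and Maruyama [21] found to reduce the load. Bounds on the information that selection accumulates for a given cost are proved in [22]. Those bounds concern evolving populations, whereas Theorems 1 and 2 apply to arbitrary strategies.

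## 7 Discussion and Conclusions

A single Gaussian bandit with known distributions gives no reason to explore. Many such bandits sharing one payoff do, and the best rate at which loss can be exchanged for certainty is the rate that selection delivers. In this setting Holland's conclusion holds for the algorithm $\mathcal A$. There is no conflict with the no free lunch theorems [23], since the class of fitness functions is restricted.

The result has several limitations. It is asymptotic: the exponents in Definition 4 were chosen to keep the proof short, and the estimates take effect only for very large $L$. The proof needs gene-pool recombination and low-variance rounding, so it does not cover the textbook algorithm with two-parent crossover and roulette-wheel selection. The test needs the optimal mean payoff and a lower bound on the gaps. Finally, Definition 2 excludes functions in which the best allele at one locus depends on the others. Deception within blocks of bounded length can be handled by treating each block as one locus, but only when the blocks are known.

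Three questions seem most worth pursuing. The first is whether an algorithm with one two-parent crossover per generation can reach the same constant. The second is the value of the term of order $L^2$, which would describe the optimal strategy when $m$ is proportional to $L$. The third is what replaces Theorem 4 on rugged functions with overlapping interactions, where the competitions between Holland's longer schemata come into play.

## References

[1] J. Holland, *Adaptation in Natural and Artificial Systems*, University of Michigan Press, (1975).

[2] W.G. Macready, D.H. Wolpert, *On 2-armed Gaussian Bandits and Optimization*, Santa Fe Institute Working Paper 1996-03-009, (1996).

[3] J.B.S. Haldane, *Proc. Cambridge Philos. Soc.*, **23**, 838, (1927). J.B.S. Haldane, *Amer. Naturalist*, **71**, 337, (1937).

[4] H. Mühlenbein, H.-M. Voigt, *Gene pool recombination in genetic algorithms*, in *Meta-Heuristics: Theory and Applications*, Kluwer, (1996).

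[5] J.E. Baker, *Reducing bias and inefficiency in the selection algorithm*, Proc. 2nd Int. Conf. on Genetic Algorithms, (1987).

[6] L.J. Eshelman, *The CHC adaptive search algorithm*, Foundations of Genetic Algorithms, (1991).

[7] W. Hoeffding, *J. Amer. Statist. Assoc.*, **58**, 13, (1963).

[8] P.K. Lehre, C. Witt, *Algorithmica*, **64**, 623, (2012).

[9] D. Feldman, *Ann. Math. Statist.*, **33**, 847, (1962).

[10] S. Bubeck, V. Perchet, P. Rigollet, *Bounded regret in stochastic multi-armed bandits*, arXiv:1302.1611, (2013).

[11] A. Garivier, E. Kaufmann, T. Lattimore, *On explore-then-commit strategies*, Advances in Neural Information Processing Systems, (2016).

[12] T.L. Lai, H. Robbins, *Adv. Appl. Math.*, **6**, 4, (1985).

[13] U. Feige, P. Raghavan, D. Peleg, E. Upfal, *SIAM J. Comput.*, **23**, 1001, (1994).

[14] P. Singhvi, Y. Zou, A. Bhattacharjee, *Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits*, arXiv:2609.28718, (2026).

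[15] E.B. Baum, D. Boneh, C. Garrett, *Evol. Comput.*, **9**, 93, (2001).

[16] T. Friedrich, T. Kötzing, M. Krejca, A.M. Sutton, *The benefit of sex in noisy evolutionary search*, arXiv:1502.02793, (2015).

[17] A. Prügel-Bennett, J. Rowe, J. Shapiro, *Run-time analysis of population-based evolutionary algorithm in noisy environments*, Foundations of Genetic Algorithms, (2015).

[18] J.E. Rowe, Aishwaryaprajna, *The benefits and limitations of voting mechanisms in evolutionary optimisation*, Foundations of Genetic Algorithms, (2019).

[19] M. Kimura, *Genetics*, **47**, 713, (1962).

[20] G. Harik, E. Cantú-Paz, D.E. Goldberg, B.L. Miller, *Evol. Comput.*, **7**, 231, (1999).

[21] M. Kimura, T. Maruyama, *Genetics*, **54**, 1337, (1966).

[22] M. Hledík, N. Barton, G. Tkačik, *Accumulation and maintenance of information in evolution*, *Proc. Natl. Acad. Sci. USA*, **119**, (2022).

[23] D.H. Wolpert, W.G. Macready, *IEEE Trans. Evol. Comput.*, **1**, 67, (1997).
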